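# Exact Solution of a Risk-Sensitive Tracking Problem for Single-Channel Agents That Do Not Communicate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ risk-averse linear agents tracks a random target under the infinite-horizon linear exponential quadratic Gaussian (LEQG) criterion. Each agent has only its own noisy measurements. The agents may differ, and their process noises may be correlated. We solve this decentralized problem exactly, over all causal policies, when each agent has one control and one measured tracking error and is penalized on these two signals. We assume stabilizability and detectability, and a bound on the sensor noise of any open-loop stable agent. Below the critical risk parameter, the optimal controllers are given by a water-filling equation at each frequency and $n$ scalar spectral factorizations. They contain as many constants as the team has states, determined uniquely by the same number of equations. Already for two integrators, the optimal controller is not rational. For identical agents with any number of inputs and outputs, we prove that communication leaves the critical risk parameter unchanged and lowers the optimal cost by at most a factor $n$. This factor is sharp.

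## 1. INTRODUCTION

The designer of a mobile sensor network has to decide how many agents to deploy and whether to connect them. Le Ny and Feron [1] studied the first decision for pursuers tracking a random evader. They observed that risk aversion couples the optimal controllers, and that a given level of risk aversion can require a minimum number of agents. Their controllers pool all the measurements. Their analysis therefore does not separate what the team gains from its size from what it gains by communicating. To do so, one needs the optimal performance of a team that does not communicate.

For a quadratic cost, that problem splits into $n$ ordinary LQG problems. For an exponential cost it does not, because the agents are exposed to the same evader. The centralized LEQG problem is classical [2, 3] and is equivalent to minimum-entropy $H^\infty$ control [4, 5]. For teams, affine policies are optimal in the static risk-averse case [6]. Dynamic solutions are known under one-step delayed sharing [7] and under sharing of weighted averages of the states [8]. Scherer [9] solved the $H^\infty$ problem with nested information, and Lessard [10] found the minimum-entropy controller for two nested players. All of these dynamic results rely on shared information. For dynamically decoupled agents without shared information, linear synthesis is known to be an infinite-dimensional convex problem [11], and the $H^2$ case has an explicit solution [12]. To our knowledge, no exact solution has been available for the exponential criterion.

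In this work we give such a solution for *single-channel* agents, which have one control and one measured tracking error and are penalized on these signals (Theorem 3.4). Their number and their orders are arbitrary, and they need not be identical. Besides stabilizability and detectability, we need an inequality on the sensor noise, which is a restriction only for open-loop stable agents. The main step is a change of variables after which the cost of the team depends only on the moduli of $n$ analytic functions. We also compare the two architectures for identical agents, with no restriction on the number of channels (Theorem 4.1). The minimum number of agents turns out to be the same with and without communication.

Several ingredients come from earlier work. The change of variables is related to the normalized coprime factor problem of Glover and McFarlane [13]. A rational function in the optimality condition is familiar from extremal problems in Hardy spaces [14], and our existence argument is in the spirit of Georgiou's topological approach to interpolation [15]. Irrational optimal controllers occur in centralized mixed $H^2/H^\infty$ control [16], where Malik et al. [17] obtained a finite parametrization for full information and a scalar disturbance. The decomposition of a symmetric system into mean and deviations is standard [18].

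Section 2 gives the model. Section 3 reduces it to a convex problem and solves that problem. Section 4 evaluates the benefit of communication, and shows that for simple integrators no finite-dimensional linear time-invariant controller is optimal.

## 2. Basic Model

The state $x_i\in\mathbb R^{d_i}$ of agent $i$ relative to the target, and its measurement $y_i$, satisfy

$$dx_i=(A_ix_i+B_iu_i)\,dt+G_i\,dw,\qquad dy_i=C_ix_i\,dt+V_i^{1/2}dv_i,\qquad x_i(0)=0.$$

Here $w,v_1,\dots,v_n$ are independent standard vector Brownian motions and $V_i\succ0$. The process $w$ contains both the motion of the target and the disturbances of the individual agents. The cost weights are $Q_i\succeq0$ and $R_i\succ0$. We write $A,B,C,Q,R$ for the corresponding block diagonal matrices and $G$ for the stack of the $G_i$.

**Standing assumption.** The pairs $(A,B)$ and $(A,G)$ are stabilizable, and the pairs $(A,C)$ and $(A,Q)$ are detectable.

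Let $\eta_i$ be the measurement process obtained when $u_i=0$. A *policy* is a process $u$ with locally square integrable paths that is progressively measurable for the filtration of $(\eta_1,\dots,\eta_n)$. It is *decentralized* if each $u_i$ is progressively measurable for the filtration of $\eta_i$. This includes every well-posed causal feedback from $y_i$ to $u_i$, whether linear or not.

For $\theta>0$, the cost per agent is

$$J(u)=\limsup_{T\to\infty}\frac{J_T(u)}T,\qquad J_T(u)=\frac2\theta\log\mathbb E\exp\Big\{\frac{\theta}{2n}\int_0^T(x'Qx+u'Ru)\,dt\Big\}.$$

Let $J_c$ be its infimum over all policies and $J_d$ its infimum over decentralized policies. The critical values $\theta_c$ and $\theta_d$ are the suprema of the $\theta$ for which these costs are finite.

We consider two classes of teams.

- **Single-channel agents.** The signals $u_i,y_i$ are scalar, $Q_i=C_i'C_i$ and $R_i=1$. Other positive weights on $(C_ix_i)^2$ and $u_i^2$ are absorbed by rescaling $y_i$ and $u_i$.
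- **Identical agents**, as in [1]. The matrices $A_i,B_i,C_i,Q_i,R_i$ and $V_i=V$ do not depend on $i$, and $G_i\,dw=\sqrt\epsilon\,Z^{1/2}dw_{p,i}-W^{1/2}dw_e$. The evader noise $w_e$ and the pursuer noises $w_{p,i}$ are independent.

The spaces $H^p$ are the Hardy spaces of the right half-plane, and all impulse responses are real. We write $a^\sim(s)=a(-s)$. Frequency integrals are over $\mathbb R$, with transfer functions evaluated at $j\omega$. Recall that a product of two $H^2$ functions is in $H^1$, and that the integral of an $H^1$ function along the axis is zero.

### 2.1 Basic Example: Integrators

The running example of [1], in one space dimension, belongs to both classes:

$$dx_i=u_i\,dt+\sqrt\epsilon\,dw_{p,i}-dw_e,\qquad dy_i=x_i\,dt+dv_i,$$

with $Q_i=R_i=1$, $\epsilon>0$ and $n\ge2$.

## 3. Risk-Sensitive Tracking Without Communication

### 3.1 Reduction to a convex problem

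This subsection applies to the general model. Choose block diagonal $F,L$ such that $A-BF$ and $A-LC$ are Hurwitz. Let $d\hat x=(A\hat x+Bu)\,dt+L(dy-C\hat x\,dt)$ with $\hat x(0)=0$, and set

$$d\nu=\frac{dy-C\hat x\,dt}{\sqrt n},\qquad q=\frac{u+F\hat x}{\sqrt n},\qquad z=\frac{(Q^{1/2}x,\ R^{1/2}u)}{\sqrt n}.$$

The residual $\nu_i$ does not depend on the control and generates the same filtration as $\eta_i$. We may therefore choose $q$ instead of $u$, under the same information constraint. In terms of the white noise $\tilde w=(\dot w,\dot v)$,

$$z=M_0\tilde w+M_1q,\qquad \dot\nu=M_2\tilde w,$$

where the $M_k$ are stable, proper and rational, and $M_0$ is strictly proper. Detectability of $(A,Q)$ gives $M_1$ full column rank on the closed right half-plane, including infinity, and hence a stable left inverse. Likewise, stabilizability of $(A,G)$ gives $M_2$ a stable right inverse. The linear time-invariant (LTI) policy $q=\Gamma\dot\nu$ has the closed loop

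$$M_\Gamma=M_0+M_1\Gamma M_2.$$

Let $\kappa(t)=-\theta^{-1}\log(1-\theta t)$ for $t<1/\theta$, and $\kappa(t)=\infty$ otherwise. For a matrix or a Hilbert–Schmidt operator $M$, put

$$h(M)=\operatorname{Tr}\kappa(M^*M)=\sum_{l\ge1}\frac{\theta^{l-1}}{l}\|M\|_{2l}^{2l},$$

where the norms are Schatten norms. The entropy of a transfer matrix is $\mathcal I(M)=\frac1{2\pi}\int h(M(j\omega))\,d\omega$. By the series, $\mathcal I$ dominates the squared $L^2$ norm and is strictly convex where finite. By Fatou's lemma and convexity, it is weakly lower semicontinuous on $L^2$.

The next proposition extends the classical link between LEQG control and entropy [4] to decentralized policies, including nonlinear and time-varying ones.

**Proposition 3.1.** *For every $\theta>0$, $J_c$ is the minimum of $\mathcal I(M_\Gamma)$ over $\Gamma\in H^2$, and $J_d$ is its minimum over block diagonal $\Gamma\in H^2$. When a minimum is finite, its minimizer is unique and gives the only optimal LTI policy.*

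*Proof.* We treat $J_d$. For $J_c$, drop the block structure. Write $[M]$ for the causal convolution operator of $M$ on $L^2[0,T]$.

We will use the following inequality. If $E_1$ is a contraction and $E_2$ an isometry, then

$$h(E_1ME_2)\le\operatorname{Tr}\big(E_2^*\,\kappa(M^*M)\,E_2\big).\tag{1}$$

It follows from Jensen's inequality, applied to each right singular vector of $E_1ME_2$.

*Step 1: upper bound.* Suppose $\mathcal I(M_\Gamma)<\infty$. A Gaussian integral gives $J_T=h([M_\Gamma])$ for the policy $q=\Gamma\dot\nu$. Apply (1) to convolution on $L^2(\mathbb R)$, with $E_2=E_1^*$ the inclusion of $L^2[0,T]$. This gives $J_T\le T\,\mathcal I(M_\Gamma)$.

*Step 2: linear policies suffice on a finite horizon.* Let $\mathcal V$ range over the Hilbert space of block diagonal causal Hilbert–Schmidt operators on $L^2[0,T]$. Put $M(\mathcal V)=[M_0]+[M_1]\mathcal V[M_2]$. Let $u$ be decentralized with $J_T(u)<\infty$.

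For $\Sigma\succeq0$ of finite rank, let $\mathbb P_\Sigma$ be the centered Gaussian law under which $\tilde w$ has covariance $I+\Sigma$. It is equivalent to the original law. The Gibbs variational inequality gives

$$J_T(u)\ge\mathbb E_\Sigma\|z\|^2-c(\Sigma),\qquad c(\Sigma)=\theta^{-1}\big(\operatorname{Tr}\Sigma-\log\det(I+\Sigma)\big).$$

Thus $z$ is square integrable under $\mathbb P_\Sigma$, and so is $q$, by the left inverse of $M_1$.

Project $q_i(t)$ in $L^2(\mathbb P_\Sigma)$ onto the closed linear span of the noise. Any element of that span orthogonal to the past of $\nu_i$ is independent of this past, and hence orthogonal to $q_i(t)$. The projection therefore lies in the span of the past of $\nu_i$. The covariance of $\dot\nu$ is bounded above and below, so the projection of $q$ is $\mathcal V\dot\nu$ for some $\mathcal V$. That of $z$ is then $M(\mathcal V)\tilde w$. Consequently

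$$J_T(u)\ge\sup_\Sigma\inf_{\mathcal V}\ell(\mathcal V,\Sigma),\qquad \ell(\mathcal V,\Sigma)=\operatorname{Tr}\big(M(\mathcal V)(I+\Sigma)M(\mathcal V)^*\big)-c(\Sigma).$$

The function $\ell$ is concave in $\Sigma$. It is convex, continuous and coercive in $\mathcal V$, so its sublevel sets are weakly compact. Under these conditions $\sup\inf=\min\sup$, by the lopsided minimax theorem [19, Ch. 6]. Taking $\Sigma$ diagonal in the right singular vectors of $M(\mathcal V)$ shows that $\sup_\Sigma\ell\ge h(M(\mathcal V))$. Hence some $\mathcal V_T$ satisfies $h(M(\mathcal V_T))\le J_T(u)$.

*Step 3: averaging over time.* Suppose $J(u)<c<\infty$, so that $h(M(\mathcal V_T))\le cT$ for large $T$. Then $\|M(\mathcal V_T)\|<\theta^{-1/2}$. The stable one-sided inverses of $M_1$ and $M_2$ therefore bound the operator norm of $\mathcal V_T$ uniformly in $T$.

Let $e_\omega$ be the isometry sending a vector $a$ to the function $T^{-1/2}e^{j\omega t}a$ on $[0,T]$. By (1) and Plancherel's theorem,

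$$\frac1{2\pi}\int h\big(e_\omega^*M(\mathcal V_T)e_\omega\big)\,d\omega\le\frac{h(M(\mathcal V_T))}{T}\le c.$$

The function $\Gamma_T(j\omega)=e_\omega^*\mathcal V_Te_\omega$ is the transform of a square integrable kernel supported on $[0,T]$. It is thus a block diagonal element of $H^2$.

The transient of a stable rational system driven by $e^{j\omega t}$ has $L^2$ norm $O(1/(1+|\omega|))$, and the same holds for the adjoint system. Therefore

$$\|[M_k]e_\omega-e_\omega M_k(j\omega)\|+\|e_\omega^*[M_k]-M_k(j\omega)e_\omega^*\|\le\frac{\text{const}}{\sqrt T\,(1+|\omega|)}.$$

It follows that $e_\omega^*M(\mathcal V_T)e_\omega-M_{\Gamma_T}(j\omega)\to0$ in $L^2$. So $\Gamma_T$ is bounded in $H^2$, and any weak limit point $\Gamma$ satisfies $\mathcal I(M_\Gamma)\le c$. This proves the lower bound.

Coercivity, lower semicontinuity and strict convexity give a unique minimizer. Finally, if $u$ is LTI, with kernel $k$ from $\dot\nu$ to $q$, take $\mathcal V_T$ to be convolution by $k$. Then $\Gamma_T$ has kernel $(1-t/T)_+k(t)$, so $\Gamma$ is the transform of $k$. An optimal LTI policy must therefore be the minimizer. ∎

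*Remark.* It follows that $\theta<\theta_d$ if and only if $\theta\|M_\Gamma\|_\infty^2<1$ for some block diagonal $\Gamma\in H^2$.

### 3.2 A change of variables

For the rest of Section 3 the agents are single-channel, and we assume

$$g_i:=1-\theta V_i/n>0,\qquad i=1,\dots,n.\tag{2}$$

Let $a_i=\det(sI-A_i)$ and $b_i=C_i\operatorname{adj}(sI-A_i)B_i$. Let $N$ be the polynomial matrix with rows $N_i=n^{-1/2}C_i\operatorname{adj}(sI-A_i)G_i$. By the standing assumption, $a_i$ and $b_i$ have no common zero in the closed right half-plane. There is thus a monic Hurwitz polynomial $\chi_i$ of degree $d_i$ with

$$\chi_i\chi_i^\sim=a_ia_i^\sim+g_ib_ib_i^\sim.$$

With $D=\operatorname{diag}(\chi_i)$, define on the axis

$$P=D^{-1}\big[\operatorname{diag}(|a_i|^2+|b_i|^2)-\theta NN^*\big]D^{-*},\qquad \Omega=P^{-1}-\operatorname{diag}(g_i).\tag{3}$$

We have $P=I+O(\omega^{-2})$ and $\Omega(\infty)=\operatorname{diag}(1-g_i)\succ0$. Moreover, $\Omega\succ0$ wherever $P\succ0$, because

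$$D\big(\operatorname{diag}(1/g_i)-P\big)D^*=\operatorname{diag}\big((1-g_i)|a_i|^2/g_i\big)+\theta NN^*\succ0.$$

The inequality is strict because the rows of $[\,N,\ \operatorname{diag}(a_i\sqrt{V_i/n})\,]$ are nonzero multiples of the linearly independent rows of $M_2$.

We describe the controller $u_i=-K_i\dot y_i$ by a pair $(\alpha_i,\beta_i)$ such that $K_i=\beta_i/\alpha_i$ and

$$a_i\alpha_i+b_i\beta_i=1,\qquad (s+1)^{d_i}\alpha_i-1\in H^2,\qquad (s+1)^{d_i}\beta_i\in H^2.\tag{4}$$

These pairs correspond bijectively to $\Gamma_i\in H^2$. To see this, let $\Delta_i=\det(sI-A_i+B_iF_i)\det(sI-A_i+L_iC_i)$. Let $\alpha_i^0,\beta_i^0$ be the denominator and numerator of the observer-based controller, divided by $\Delta_i$. The correspondence and its inverse are

$$(\alpha_i,\beta_i)=(\alpha_i^0,\beta_i^0)+(b_i,-a_i)\Gamma_i/\Delta_i,\qquad \Gamma_i=\Delta_i(\beta_i^0\alpha_i-\alpha_i^0\beta_i).$$

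Taking $z_i=n^{-1/2}(C_ix_i,u_i)$, the closed loop is

$$z_i=k_iN_i\dot w+l_i\dot v_i,\qquad k_i=\begin{pmatrix}\alpha_i\\-\beta_i\end{pmatrix},\qquad l_i=-\sqrt{V_i/n}\;\beta_i\begin{pmatrix}b_i\\a_i\end{pmatrix}.\tag{5}$$

*Remark.* If $A_i$ is not Hurwitz, then $a_i$ has a zero in the closed right half-plane, and $\|b_i\beta_i\|_\infty=\|1-a_i\alpha_i\|_\infty\ge1$. By (5), every $\theta<\theta_d$ then satisfies $g_i>0$. So (2) is a restriction only for open-loop stable agents.

Our new variable is

$$f_i=\frac{b_i^\sim\alpha_i-a_i^\sim\beta_i}{\xi_i},\qquad \xi_i=a_i\alpha_i+g_ib_i\beta_i.\tag{6}$$

It will be subject to the interpolation condition

$$\frac{b_i^\sim-a_if_i}{\chi_i^\sim}\quad\text{and}\quad\frac{a_i^\sim+g_ib_if_i}{\chi_i^\sim}\quad\text{have no poles in }\operatorname{Re}s>0.\tag{7}$$

Since $a_i$ and $b_i$ have no common zero there, (7) prescribes $f_i$ modulo $\mathcal N_i=(\chi_i^\sim/\chi_i)H^2$. This amounts to $d_i$ real equations. If the roots of $\chi_i^\sim$ are simple and are not roots of $a_i$, it says that $f_i=b_i^\sim/a_i$ at those roots.

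Call a diagonal $\Gamma\in H^2$ *feasible* if $\theta\|M_\Gamma(j\omega)\|^2<1$ almost everywhere. For $f=(f_1,\dots,f_n)$, write $\varphi_i=|f_i|^2$ and $\Phi=\operatorname{diag}(\varphi_i)$.

**Lemma 3.2.** *Formula (6) is a bijection from the feasible $\Gamma$ onto the $f\in(H^2)^n$ that satisfy (7) and for which $P\succ0$ and $\Phi\prec\Omega^{-1}$ almost everywhere. Its inverse is given by*

$$K_i=\frac{b_i^\sim-a_if_i}{a_i^\sim+g_ib_if_i}.\tag{8}$$

*Under this bijection, $|\xi_i-1|\le\sqrt{1-g_i}$, $\int\log|\xi_i|\,d\omega=0$, and*

$$\det(I-\theta M_\Gamma M_\Gamma^*)=\Big(\prod_i|\xi_i|^2\Big)\det P\,\det(I-\Omega\Phi).\tag{9}$$

*Proof. Step 1: a fixed frequency.* We drop the index $i$ in scalar formulas. For any pair $(\alpha,\beta)$, set

$$\zeta=\bar b\alpha-\bar a\beta,\qquad r=|\alpha|^2+g|\beta|^2,\qquad \delta=|a\alpha+b\beta|^2-(1-g)(|a|^2+|b|^2)|\beta|^2.$$

Lagrange's identity gives $|\chi|^2r=|\xi|^2+g|\zeta|^2$ and $\delta=(|a|^2+|b|^2)r-|\zeta|^2$. If $\xi\ne0$ and $\varphi=|\zeta/\xi|^2$, these become

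$$|\chi|^2r=|\xi|^2(1+g\varphi),\qquad \frac\delta r=|a|^2+|b|^2-\frac{|\chi|^2\varphi}{1+g\varphi}.\tag{10}$$

Now suppose $a\alpha+b\beta=1$. Then $\delta=1-\theta|l|^2$, so $\theta\|M_\Gamma\|^2<1$ forces every $\delta_i>0$. When $\delta>0$,

$$|\xi-1|=(1-g)|b\beta|<\sqrt{1-g}<1.\tag{11}$$

Inverting a $2\times2$ matrix also gives

$$k^*(I-\theta ll^*)^{-1}k=\frac{|k|^2-\theta|\det[k,\ l]|^2}{\delta}=\frac r\delta.$$

By (5) and Schur complements, $I-\theta M_\Gamma M_\Gamma^*$ is therefore positive definite exactly when

$$\operatorname{diag}(\delta_i/r_i)-\theta NN^*=D\Big[P-\operatorname{diag}\Big(\frac{\varphi_i}{1+g_i\varphi_i}\Big)\Big]D^*\tag{12}$$

is positive definite. Its determinant is then $\prod_ir_i$ times that of (12).

The matrix (12) is positive definite exactly when $P\succ0$ and $\Phi^{1/2}P^{-1}\Phi^{1/2}\prec I+\operatorname{diag}(g_i)\Phi$. Equivalently, $P\succ0$ and $\Phi\prec\Omega^{-1}$. Substituting the first identity of (10) in the determinant gives (9).

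*Step 2: from $\Gamma$ to $f$.* Let $\Gamma$ be feasible. Since $\deg b<d$, the function $\xi-1=-(1-g)b\beta$ is in $H^1$. The bound (11) therefore extends to the half-plane. Hence $1/\xi\in H^\infty$ and $\log\xi\in H^1$, which gives $f\in H^2$ and $\int\log|\xi|=0$. Direct calculation yields

$$b^\sim-af=\chi\chi^\sim\beta/\xi,\qquad a^\sim+gbf=\chi\chi^\sim\alpha/\xi.$$

This proves (7) and (8), and so the map is injective.

*Step 3: from $f$ to $\Gamma$.* Given $f$ as in the statement, put

$$\hat\alpha=\frac{a^\sim+gbf}{\chi\chi^\sim},\qquad \hat\beta=\frac{b^\sim-af}{\chi\chi^\sim}.$$

By (7), these functions satisfy the two $H^2$ conditions in (4). They also satisfy $a\hat\alpha+gb\hat\beta=1$ and $b^\sim\hat\alpha-a^\sim\hat\beta=f$. It remains to normalize them by

$$\hat\Delta=a\hat\alpha+b\hat\beta=1+(1-g)b\hat\beta.$$

The right side of (12) is positive definite. Its diagonal entries and (10) show that $\delta>0$ for the pair $(\hat\alpha,\hat\beta)$. Hence $|\hat\Delta-1|\le\sqrt{1-g}\,|\hat\Delta|$ almost everywhere on the axis.

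This inequality describes a closed disc that does not contain $0$. Since $\hat\Delta$ is the Poisson integral of its boundary values, it stays in that disc throughout the half-plane. Thus $1/\hat\Delta\in H^\infty$ and $1/\hat\Delta-1\in H^2$. The pair $(\hat\alpha,\hat\beta)/\hat\Delta$ satisfies (4) and maps to $f$. It is feasible by Step 1. ∎

The factors $\xi_i$ disappear when the logarithm of (9) is integrated. The cost then involves only the moduli of the $f_i$, whatever the correlations between the agents.

### 3.3 The optimal controllers

The optimal moduli will be found from the following water-filling equation.

**Lemma 3.3.** *For every Hermitian $\Omega\succ0$ and $\psi\in[0,\infty)^n$, exactly one diagonal matrix $\Phi=\operatorname{diag}(\varphi_i)$ with $0\preceq\Phi\prec\Omega^{-1}$ satisfies*

$$\varphi_i\lambda_i=\psi_i,\qquad\text{where }\lambda_i=S_{ii},\quad S=(\Omega^{-1}-\Phi)^{-1}.\tag{13}$$

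*It depends real-analytically on $(\Omega,\psi)$.*

*Proof.* If $\psi_i=0$, then (13) forces $\varphi_i=0$. In the remaining variables, (13) is the stationarity condition for

$$\sum_{i:\,\psi_i>0}\psi_i\log\varphi_i+\log\det(\Omega^{-1}-\Phi).$$

This function is strictly concave and tends to $-\infty$ at the boundary of its bounded domain. It has exactly one stationary point.

The Jacobian of $\varphi\mapsto(\varphi_i\lambda_i)_i$ is $\operatorname{diag}(\lambda_i)+\Phi H$, where $H=(|S_{ik}|^2)\succeq0$. It is invertible, because $\operatorname{diag}(\varphi_i/\lambda_i)H$ has nonnegative eigenvalues. The implicit function theorem gives analyticity. ∎

Suppose that $P(\omega)\succ0$ for all $\omega$. Given real polynomials $p=(p_1,\dots,p_n)$ with $\deg p_i<d_i$, solve (13) at each frequency with

$$\psi_i(\omega)=|p_i(j\omega)/\chi_i(j\omega)|^2.$$

The resulting functions $\lambda_i(\omega)$ are positive, even and real-analytic on $\mathbb R\cup\{\infty\}$. Define

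$$\sigma_i(s)=\exp\Big\{\frac1{2\pi}\int\frac{s\,\log\lambda_i(\omega)}{s^2+\omega^2}\,d\omega\Big\},\qquad f_i^p=\frac{p_i}{\chi_i\sigma_i}.\tag{14}$$

Thus $\sigma_i$ is the spectral factor of $\lambda_i$: we have $\sigma_i^{\pm1}\in H^\infty$ and $|\sigma_i|^2=\lambda_i$. In particular $|f_i^p|^2=\varphi_i$. Condition (7) for $f^p$ is a system of $\sum d_i$ real equations in the $\sum d_i$ coefficients of $p$.

**Theorem 3.4.** *Consider single-channel agents, and let $\theta>0$ satisfy (2). Then $\theta<\theta_d$ if and only if $P(\omega)\succ0$ for all $\omega$ and some $f^p$ satisfies (7). In that case $p$ is unique, the controllers (8) with $f=f^p$ are optimal among all decentralized policies, and*

$$J_d=-\frac1{2\pi\theta}\int\big[\log\det P+\log\det(I-\Omega\Phi)\big]\,d\omega,\tag{15}$$

*where $\Phi(\omega)$ is the solution of (13).*

*Proof.* In the first two steps, assume $P\succ0$ everywhere, so that $\Omega$ and $\Omega^{-1}$ are bounded. For $f\in(H^2)^n$, let

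$$\mathcal E(f)=\mathcal I\big(\theta^{-1/2}\Omega^{1/2}\operatorname{diag}(f_i)\big).$$

This functional is strictly convex where finite. It equals $-\frac1{2\pi\theta}\int\log\det(I-\Omega\Phi)$ if $\Phi\prec\Omega^{-1}$ almost everywhere, and is infinite otherwise. The *class* of $f$ will mean its class modulo $\mathcal N_1\times\dots\times\mathcal N_n$.

*Step 1: $f^p$ is the unique minimizer of $\mathcal E$ in its class.* The matrix $\Phi$ of $f^p$ is continuous, is $O(\omega^{-2})$, and satisfies $\Phi\prec\Omega^{-1}$ on the compact set $\mathbb R\cup\{\infty\}$. Hence $\mathcal E(f^p)<\infty$.

For a variation $t_i=(\chi_i^\sim/\chi_i)\hat t_i$ with $\hat t_i\in H^2$,

$$\int\lambda_i\,\overline{f_i^p}\,t_i\,d\omega=\int\frac{p_i^\sim\sigma_i}{\chi_i}\,\hat t_i\,d\omega=0,\tag{16}$$

since the last integrand is a product of two $H^2$ functions. At each frequency, the derivative of $-\log\det(I-\Omega\Phi)$ in the direction $t$ is $2\operatorname{Re}\sum_i\lambda_i\overline{f_i^p}t_i$. Integrating the tangent inequality gives $\mathcal E(f^p+t)\ge\mathcal E(f^p)$. Strict convexity gives uniqueness.

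*Step 2: the classes that are reached.* Let $\mathcal U$ be the set of classes containing an $f$ with $\Phi\preceq\rho\,\Omega^{-1}$ almost everywhere, for some $\rho<1$. This set is convex. It is open, because the bounded functions $p_i/\chi_i$ with $\deg p_i<d_i$ form a complement of $\mathcal N_i$. We claim that the map $\Psi$ sending $p$ to the class of $f^p$ is a homeomorphism onto $\mathcal U$.

By Step 1, $\Psi$ takes values in $\mathcal U$. It is continuous, since a class is determined by finitely many values and derivatives at the roots of the $\chi_i^\sim$, and these are continuous in $p$ by (14).

It is also injective. Indeed, the class determines $f^p$ by Step 1, the moduli of $f^p$ determine the $\lambda_i$ and $\sigma_i$, and $p_i=\chi_i\sigma_if_i^p$. Both spaces have dimension $\sum d_i$, so $\Psi$ is an open map by invariance of domain.

Since $\mathcal U$ is connected, it remains to show that the image is closed in $\mathcal U$. Take a sequence of $p$ for which $\Psi(p)$ converges in $\mathcal U$. From some index on, these classes have representatives $f^\circ$ that are bounded in $H^2$ and satisfy $\Phi^\circ\preceq\rho\,\Omega^{-1}$ with a common $\rho<1$. Apply (16) to $t=f^\circ-f^p$. The Cauchy–Schwarz inequality then gives

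$$\int\psi_i=\int\lambda_i|f_i^p|^2\le\int\lambda_i|f_i^\circ|^2.$$

We have $S\succeq\Omega$ and $\operatorname{Tr}((S-\Omega)\Omega^{-1})=\operatorname{Tr}(S\Phi)=\sum_i\psi_i$. Therefore

$$\sum_i\lambda_i|f_i^\circ|^2=\operatorname{Tr}(S\Phi^\circ)\le\operatorname{Tr}(\Omega\Phi^\circ)+\rho\sum_i\psi_i.$$

Combining the two inequalities,

$$(1-\rho)\sum_i\int|p_i/\chi_i|^2\le\int\operatorname{Tr}(\Omega\Phi^\circ).$$

The sequence of $p$ is thus bounded, and a limit point is a preimage of the limiting class. This proves the claim.

*Step 3: conclusion.* Suppose $\theta<\theta_d$. Choose a diagonal $\Gamma\in H^2$ with $\theta\|M_\Gamma\|_\infty^2<1$, and let $f$ correspond to it by Lemma 3.2. The left side of (9) is bounded away from zero. On the right, $\xi_i$ and $P$ are bounded, and the eigenvalues of $I-\Omega\Phi$ lie in $(0,1]$. So both determinants on the right are bounded away from zero.

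It follows that $P\succ0$ everywhere, by continuity, and that the class of $f$ belongs to $\mathcal U$. This is the class prescribed by (7). By Step 2, exactly one $f^p$ satisfies (7).

Conversely, suppose that $P\succ0$ everywhere and that $f^p$ satisfies (7). Lemma 3.2 gives a feasible $\Gamma$ for which the right side of (9) is bounded away from zero. The eigenvalues of $I-\theta M_\Gamma M_\Gamma^*$ lie in $(0,1]$, so $\theta\|M_\Gamma\|_\infty^2<1$. Hence $\theta<\theta_d$.

Finally, Lemma 3.2 shows that every feasible $\Gamma$ has

$$\mathcal I(M_\Gamma)=\mathcal E(f)-\frac1{2\pi\theta}\int\log\det P\,d\omega,$$

where the last integral is finite. Step 1 and Proposition 3.1 give optimality and (15). ∎

*Remark.* With $\theta=\gamma^{-2}$ satisfying (2), the theorem is also an exact test for the existence of a diagonal $\Gamma\in H^2$ with $\|M_\Gamma\|_\infty<\gamma$. It gives the decentralized minimum-entropy controller at that level.

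*Remark.* Since $\lambda_i$ is real-analytic, the optimal $\Gamma_i$ is analytic on the closed half-plane, including infinity. Truncating the Taylor series of $(s+1)\Gamma_i$ in the variable $(s-1)/(s+1)$ gives finite-dimensional controllers whose excess cost tends to zero geometrically in their order.

### 3.4 Application to the basic example

Let $0<\theta<\theta_d$. Here $a_i=s$, $b_i=1$, $g=1-\theta/n$ and $\chi_i=s+\sqrt g$. The matrix $NN^*$ has the eigenvalue $W_1=1+\epsilon/n$ once and the eigenvalue $W_2=\epsilon/n$ with multiplicity $n-1$. The corresponding eigenvalues of $\Omega^{-1}$ are

$$c_k(\omega)=\frac{\omega^2+1-\theta W_k}{(1-g)\omega^2+\theta gW_k},\qquad 0<c_1<c_2.$$

By uniqueness and symmetry, all the $p_i$ equal one constant $p$. With $\mu=np^2$, equation (13) reduces to a quadratic equation for $\varphi(\omega)\in[0,c_1)$:

$$\frac{\varphi}{c_1-\varphi}+(n-1)\frac{\varphi}{c_2-\varphi}=\frac{\mu}{\omega^2+g}.\tag{17}$$

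Condition (7) is $f(\sqrt g)=1/\sqrt g$. Thus $\mu>0$, and $f$ is the spectral factor of $\varphi$ that is positive on the positive real axis. By Poisson's formula, the condition reads

$$\frac{\sqrt g}{\pi}\int\frac{\log\varphi(\omega)}{\omega^2+g}\,d\omega=-\log g.\tag{18}$$

The left side is strictly increasing in $\mu$, so a single bisection solves the problem for any $n$. Every agent uses

$$K(s)=\frac{sf(s)-1}{s-gf(s)}.\tag{19}$$

As a check, letting $\theta\to0$ in (17) and (18) gives $f=(1+L)/(s+L)$ with $L=\sqrt{1+\epsilon}$. Then $K=L/(s+1+L)$, which is the LQG controller.

## 4. Performance Analysis

### 4.1 Identical agents

We now allow any number of inputs and outputs and general weights, and we do not assume (2). Put

$$W_1=W+\epsilon Z/n,\qquad W_2=\epsilon Z/n.$$

Let $I_k(\Gamma)$ be the closed-loop entropy of a *single* agent with process noise intensity $W_k$, measurement noise intensity $V/n$ and parameter $\Gamma\in H^2$.

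**Theorem 4.1.** *For $n\ge2$ identical agents and every $\theta>0$,*

$$J_c=\min I_1+(n-1)\min I_2,\qquad J_d=\min\big(I_1+(n-1)I_2\big).$$

*Consequently,*

$$J_c\le J_d\le n\,J_c.$$

*The critical values $\theta_c$ and $\theta_d$ both equal that of a single agent with noise intensities $W+\epsilon Z/n$ and $V/n$.*

*Proof.* Give $F$ and $L$ identical blocks, and let $\Pi=\mathbf 1_n\mathbf 1_n'/n$. The functional in Proposition 3.1 is convex and invariant under permutations of the agents. By averaging, we may restrict it to parameters of the form

$$\Pi\otimes\Gamma_1+(I-\Pi)\otimes\Gamma_2.$$

Such a parameter is block diagonal exactly when $\Gamma_1=\Gamma_2$.

After the normalization by $n$, the process noise has intensity $\Pi\otimes W_1+(I-\Pi)\otimes W_2$, and the measurement noise has intensity $I\otimes V/n$. Diagonalizing $\Pi$ shows that the entropy is $I_1(\Gamma_1)+(n-1)I_2(\Gamma_2)$. This gives both formulas.

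Since $W_2\preceq W_1$, we have $0\le I_2\le I_1$. Hence

$$\min I_1\le J_c\le J_d\le n\min I_1,$$

which proves the remaining assertions. ∎

*Remark.* Any pattern of delayed or partial sharing of the $\eta_i$ has an optimal cost between $J_c$ and $J_d$. For identical agents, no such network changes the number of agents needed for a finite cost.

### 4.2 Behavior near the critical value

In the basic example, the two single-agent problems are solved by the classical Riccati formulas [4, 5], recalled in [1]. These give

$$X_k=(1-\theta W_k)^{-1/2},\qquad Y_k=\Big(\frac{W_k}{n-\theta}\Big)^{1/2},\qquad \min I_k=Y_k+\frac{nY_k^2X_k}{1-\theta X_kY_k}.$$

The parameter is below the critical value exactly when $\theta W_k<1$, $\theta<n$ and $\theta X_kY_k<1$. Together these say $\theta(W_k+1/n)<1$. Theorem 4.1 therefore gives

$$\theta_c=\theta_d=\frac{n}{n+1+\epsilon}.$$

As $\theta\uparrow\theta_d$, $\min I_1$ tends to infinity while $\min I_2$ remains bounded. So for $0<\theta<1$, with or without communication, the cost is finite exactly when $n>\theta(1+\epsilon)/(1-\theta)$.

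The exact solution shows that the factor $n$ in Theorem 4.1 cannot be lowered.

**Proposition 4.2.** *In the basic example, for every $n\ge2$ and $\epsilon>0$, we have $J_d/J_c\to n$ as $\theta\uparrow\theta_d$.*

*Proof.* Evaluate $I_1$ and $I_2$ at the optimal decentralized controller. The two single-agent problems have the same $g$ as the team, and hence the same $f$. Lemma 3.2 gives

$$I_k=\frac1{2\pi\theta}\int\log\frac{\omega^2+g}{m_k}\,d\omega,\qquad m_k=(\omega^2+1-\theta W_k)\Big(1-\frac\varphi{c_k}\Big).$$

By (17) and $c_1<c_2$,

$$1+\frac{\mu/n}{\omega^2+g}\le\Big(1-\frac\varphi{c_1}\Big)^{-1}\le1+\frac\mu{\omega^2+g}.\tag{20}$$

Using $\int\log\frac{\omega^2+a^2}{\omega^2+b^2}\,d\omega=2\pi(a-b)$ for $a,b>0$, we obtain

$$\sqrt{g+\mu/n}\ \le\ \theta I_1+\sqrt{1-\theta W_1}\ \le\ \sqrt{g+\mu}.$$

Since $I_1\ge\min I_1\to\infty$, it follows that $\mu\to\infty$ and that $I_1$ has order $\mu^{1/2}$.

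Next, $m_2-m_1=\theta(1+g\varphi)$. This is bounded uniformly in $\omega$ and in $\theta$ near $\theta_d$, because $\varphi<c_1$. Also $1-\theta W_1>\theta/n$ and $g>1/2$. By (20), for some constant $c$,

$$0\le2\pi\theta(I_1-I_2)=\int\log\frac{m_2}{m_1}\,d\omega\le\int\log\Big(1+\frac c{1+\omega^2}+\frac{c\mu}{(1+\omega^2)^2}\Big)d\omega=O(\mu^{1/4}).$$

Thus $I_2/I_1\to1$, and $J_d\ge(n-o(1))\min I_1$. Since $J_c/\min I_1\to1$ and $J_d\le nJ_c$, the result follows. ∎

### 4.3 Order of the optimal controller

With full communication, or with a risk-neutral cost, the optimal controller is finite-dimensional. In the basic example this fails for a risk-averse team that does not communicate, however small $\theta$ is.

**Proposition 4.3.** *In the basic example, for every $n\ge2$, $\epsilon>0$ and $0<\theta<\theta_d$, the controller (19) is not rational. No choice of finite-dimensional LTI local controllers, identical or not, attains $J_d$.*

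*Proof.* If $K$ is rational, so is $f$, and $\varphi$ is a rational function of $\tau=\omega^2$. Put

$$\gamma_k=\theta gW_k,\qquad \rho_k=(1-g)\tau+\gamma_k,\qquad t=\frac{\tau+g}{1+g\varphi}-(1-g)\tau.$$

Then $t$ is rational in $\tau$, and $\gamma_1\ne\gamma_2$. Since $1+gc_k=(\tau+g)/\rho_k$, equation (17) becomes

$$\big(g(\tau+1)-t\big)\Big[\frac{\rho_1}{t-\gamma_1}+\frac{(n-1)\rho_2}{t-\gamma_2}\Big]=\mu.\tag{21}$$

Clearing denominators gives

$$\big(g(\tau+1)-t\big)\big[\rho_1(t-\gamma_2)+(n-1)\rho_2(t-\gamma_1)\big]-\mu(t-\gamma_1)(t-\gamma_2)=0.\tag{22}$$

This polynomial has degree two in $t$ and total degree three, with cubic part $n(1-g)\tau t(g\tau-t)$. It has a rational root $t(\tau)$, so by Gauss's lemma it is a product of two polynomials of degree one in $t$. One of them has total degree one. In view of the cubic part, (22) then holds identically on a line $t=t_0$ or on a line $t=g\tau+t_0$.

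On a line $t=t_0$, the factor $g(\tau+1)-t_0$ vanishes for some $\tau$. Since $\mu>0$, this forces $t_0=\gamma_1$ or $t_0=\gamma_2$. The left side of (22) is then a product of two nonzero polynomials in $\tau$, a contradiction.

On a line $t=g\tau+t_0$, the first factor of (21) is constant, so the bracket must be constant. Its two denominators vanish at the distinct points $\tau=(\gamma_k-t_0)/g$. Each $\rho_k$ must vanish at the corresponding point. This gives $\gamma_k=(1-g)t_0$ for both $k$, again a contradiction.

Thus $K$ is not rational. By Proposition 3.1, no other LTI policy is optimal. ∎

*Remark.* The centralized optimal LTI policy is unique and rational. It follows that $J_c<J_d$ throughout this range.

## 5. CONCLUSION

For single-channel agents satisfying (2), and below the critical risk parameter, decentralized LEQG tracking reduces to water-filling, scalar spectral factorization and finitely many equations with a unique solution. The optimal controllers can nevertheless have infinite order. For identical agents, any gain in the critical risk parameter from a larger team is available without communication. Communication lowers the cost by at most a factor $n$, and this factor is approached near the critical value in the basic example.

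We have not obtained explicit controllers for multichannel agents, for general state weights, or for open-loop stable agents that violate (2). Proposition 3.1 and Theorem 4.1 cover these cases, but an exact solution would need a replacement for Lemma 3.2.

## References

[1] J. Le Ny and E. Feron, "Performance evaluation of a multi-agent risk-sensitive tracking system," arXiv:0707.3852, 2007.

[2] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Automat. Control*, vol. 18, 1973.

[3] P. Whittle, "Risk-sensitive linear/quadratic/Gaussian control," *Adv. Appl. Probab.*, vol. 13, 1981.

[4] K. Glover and J. C. Doyle, "State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity," *Systems Control Lett.*, vol. 11, 1988.

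[5] D. Mustafa and K. Glover, *Minimum Entropy $H_\infty$ Control*. Springer, 1990.

[6] J. C. Krainak, J. L. Speyer and S. I. Marcus, "Static team problems, Part I: Sufficient conditions and the exponential cost criterion," *IEEE Trans. Automat. Control*, vol. 27, 1982.

[7] C.-H. Fan, J. L. Speyer and C. R. Jaensch, "Centralized and decentralized solutions of the linear-exponential-Gaussian problem," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[8] J. Arabneydi and A. G. Aghdam, "Deep structured teams with linear quadratic model: Partial equivariance and gauge transformation," arXiv:1912.03951, 2019.

[9] C. W. Scherer, "Structured $H_\infty$-optimal control for nested interconnections: A state-space solution," *Systems Control Lett.*, vol. 62, 2013.

[10] L. Lessard, "State-space solution to a minimum-entropy $H_\infty$-optimal control problem with a nested information constraint," arXiv:1403.5020, 2014.

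[11] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[12] M. Kashyap and L. Lessard, "Explicit agent-level optimal cooperative controllers for dynamically decoupled systems with output feedback," arXiv:1906.09297, 2019.

[13] K. Glover and D. McFarlane, "Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty," *IEEE Trans. Automat. Control*, vol. 34, 1989.

[14] A. J. Macintyre and W. W. Rogosinski, "Extremum problems in the theory of analytic functions," *Acta Math.*, vol. 82, 1950.

[15] T. T. Georgiou, "A topological approach to Nevanlinna–Pick interpolation," *SIAM J. Math. Anal.*, vol. 18, 1987.

[16] A. Megretski, "On the order of optimal controllers in the mixed $H_2/H_\infty$ control," *Proc. IEEE Conf. Decision and Control*, 1994.

[17] V. Malik, T. Kargin, J. Hajar and B. Hassibi, "Optimal infinite-horizon mixed $H_2/H_\infty$ control," arXiv:2409.20020, 2024.

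[18] M. Hovd and S. Skogestad, "Control of symmetrically interconnected plants," *Automatica*, vol. 30, 1994.

[19] J.-P. Aubin and I. Ekeland, *Applied Nonlinear Analysis*. Wiley, 1984.
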